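# Symmetry and Sparsity in Formulations of the k-Partition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-partition problem has two classical 0-1 formulations. The 'node-and-edge' one is small on sparse graphs, but it distinguishes solutions that differ only in the labels of the clusters. The 'edge-only' one avoids this, but has a variable for every pair of nodes. We study how far the two advantages can be combined.

Take a formulation that admits every labelling of the nodes. Suppose that it has $M$ linear inequalities and $N$ binary variables, each depending on the labels of at most $r$ nodes and each invariant under a group $\Gamma$ of label permutations. If $\Gamma$ acts freely, the size of the node-and-edge formulation can be attained on every graph. For every other group, $Nr^2\log M=\Omega(n^2/\log^2 n)$ on cubic expanders with $n$ nodes. For fixed $k$ and bounded degree, we construct formulations showing that this three-way trade-off is tight up to a factor $O(\log^2 n)$.

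We also show that linearly many pair variables permit polynomial-time separation when $k=3$, whereas $O(n^{2-\epsilon})$ do not for any fixed $k\ge4$, unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$. Finally, for fixed $k\geq 4$ and under a non-uniform exponential time hypothesis, the two classical formulations lie at the ends of a trade-off that is optimal on cubic expanders up to polylogarithmic factors.

**Keywords:** graph partitioning; integer programming; symmetry; relaxation complexity; treewidth.

## 1 Introduction

An instance of the *$k$-partition problem* ($k$-PP) consists of a graph $G=(V,E)$ with $n$ nodes and $m$ weighted edges, together with an integer $k$. Each node must receive one of $k$ labels, and the cost to be minimised is the weight of the edges whose ends receive equal labels.

Chopra & Rao [5] gave two 0-1 formulations. The first has $nk+m$ variables, but renaming the labels changes its solutions, which hampers both the linear relaxation and branching. The second is unaffected by renaming, but has $\binom n2$ variables however sparse $G$ is. They knew of no formulation with only $m$ variables when $2<k<n$. Fairbrother & Letchford [7] showed that the node variables of the first formulation are pair variables in disguise, for pairs involving $k$ 'dummy' nodes. They also asked for a rule for choosing between the formulations.

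Behind these questions lies a more basic one: how much of the label symmetry can be removed from a formulation before it has to become large? We study this for formulations with arbitrary linear inequalities and arbitrary binary variables. We assume only that every labelling is feasible, and we keep track of the *arity* $r$, the largest number of nodes on which a variable depends. Let $N$ and $M$ be the numbers of variables and inequalities. Our results are as follows.

- **A dichotomy.** Suppose that every variable is invariant under a group $\Gamma$ of label permutations. If no element of $\Gamma$ other than the identity fixes a label, then $nk+m$ variables of arity two and $O(n+mk)$ inequalities suffice. Otherwise, $Nr^2\log M=\Omega(\mathrm{tw}(G)^2/\log^2n)$ on every graph, where $\mathrm{tw}$ denotes treewidth (Theorems 1 and 2). Thus cyclic shifts of the labels can be removed for free, but for $k\ge3$ a single transposition cannot.
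- **Tightness.** For fixed $k$, bounded degree, $r\ge2$ and $s\ge\log n$, there are fully invariant formulations with $N=O(n+n^2/(r^2s))$ and $\log M=O(s)$ (Theorem 3). On cubic expanders this is optimal up to a factor $O(\log^2n)$. On suitable bounded-degree graphs, the lower bound holds even for formulations that need only handle non-negative weights (Theorem 4).
- **Separation.** If polynomial-time separation is enough, then $m+n-1$ pair variables suffice for $k=3$. For fixed $k\ge4$, a sparse formulation of this kind exists with $k-2$ dummy nodes, but not with fewer unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$ (Proposition 1 and Corollary 1).
- **Variables of arbitrary kind.** Fix $k\ge4$, and allow $p$ further binary variables with no prescribed meaning, together with continuous ones. Under a non-uniform exponential time hypothesis, the best polynomial-size formulations for cubic expanders have $Nr^2(p+1)=n^2$ up to polylogarithmic factors, for as long as this is compatible with $N\ge m$ (Theorem 6).

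Section 2 surveys earlier work and states the published results that we use. Section 3 contains the main lower bound. Its consequences and the matching construction are in Section 4, and Section 5 deals with separation and additional variables. Section 6 lists what remains open. Two longer proofs are deferred to the appendices.

We write $[k]$ for $\{1,\dots,k\}$ and $S_k$ for the group of all permutations of $[k]$. Logarithms are to base two, and $n\ge2$. A *labelling* is a map $\chi:V\to[k]$. A node set is *connected* if it induces a connected subgraph. A *no-good* is the linear inequality that excludes one 0-1 assignment to a given set of variables and no other. Except in Section 3, constants in asymptotic notation may depend on $k$ and on the maximum degree.

## 2 Literature Review

We discuss formulations in Subsections 2.1 and 2.2, lower bounds in Subsection 2.3, and graph-theoretic tools in Subsection 2.4.

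### 2.1 The two classical formulations

Let $x_{vc}$ indicate that node $v$ has label $c$, and let the *pair variable* $y_{uv}$ indicate that $u$ and $v$ have equal labels. The node-and-edge formulation [5] imposes, for all $v\in V$, $\{u,v\}\in E$ and $c\in[k]$:

$$\sum_{c=1}^k x_{vc}=1,\tag{1}$$

$$y_{uv}\ge x_{uc}+x_{vc}-1,\tag{2}$$

$$y_{uv}\le 1-x_{uc}+x_{vc},\qquad y_{uv}\le 1+x_{uc}-x_{vc}.\tag{3}$$

The edge-only formulation [5] has a pair variable for every pair of nodes. Triangle inequalities enforce transitivity, and clique inequalities force two of any $k+1$ nodes to share a label.

Fairbrother & Letchford [7] add nodes $d_1,\dots,d_k$, keep them in different clusters, and identify $x_{vc}$ with the pair variable of $v$ and $d_c$. This exhibits the node-and-edge polytope as a projection of a face of an edge-only polytope. Following them, we say that a formulation has $j$ *dummy nodes* if it uses only pair variables and the $x_{vc}$ with $c\le j$.

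### 2.2 Sparse formulations with pair variables

For $k=2$, the $m$ edge variables suffice, with cycle inequalities that can be separated in polynomial time [2]. Wang & Hijazi [18] showed that, for any $k$, it suffices to impose the triangle and clique inequalities inside the cliques of a chordal supergraph of $G$. This is the closest earlier construction. On a graph of linear treewidth it still needs $\Omega(n^2)$ variables.

A formulation with $m$ variables is proposed in [7, Subsection 3.1]. It combines cycle inequalities with a covering inequality for each minimal subgraph that is not $k$-colourable. It gives the right optimal value for non-negative weights, but it admits infeasible points in general. For instance, let $k=3$ and let $G$ be $K_4$ with one edge subdivided. This graph is 3-colourable, so there are no covering inequalities. Set $y_e=1$ on one half of the subdivided edge and $y_e=0$ elsewhere. All cycle inequalities hold, yet four labels would be needed.

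### 2.3 Symmetry and lower bounds

Label symmetry is usually handled by forcing the labels to appear in a canonical order; see Kaibel *et al.* [13]. The node variables then become functions of the partition alone, but each may depend on up to $n$ nodes.

Jeroslow [12] proved that exponentially many inequalities are needed to describe the 0-1 vectors of even parity. Kaibel & Weltge [15] developed his midpoint argument into a general method for integer programs without additional variables, and we use it in Lemma 2. In their setting the variables are fixed in advance, whereas here the modeller chooses them.

Lower bounds for symmetric extended formulations [14, 19] concern a different notion. There the group permutes the variables, and the convex hull must be described exactly.

### 2.4 Tools from graph theory

The first fact below is the link between treewidth and concurrent flows given by Grohe & Marx [10] and Marx [17, Section 3]. It rests on the flow-cut theorem of Feige *et al.* [8].

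**Fact 1** *There is a constant $C_0$ with the following property. Every graph of treewidth $w\ge1$ has a non-empty node set $W$ and, for each $(u,v)\in W^2$, a probability distribution on $u$–$v$ paths such that, when $u$ and $v$ are independent and uniform in $W$, each node lies on the path with probability at most $C_0\log(w+1)/w$.*

**Fact 2** ([4, 10]) *There is a constant $\alpha>0$ such that, for all large even $n$, some cubic graph on $n$ nodes has treewidth at least $\alpha n$.*

We fix this $\alpha$ and call such graphs *cubic expanders*.

**Fact 3** (Beneš [3]; see also [6]) *For each power of two $\nu\ge2$, there is a graph of maximum degree at most four, with $O(\nu\log\nu)$ nodes including $\nu$ inputs and $\nu$ outputs, in which any matching of inputs to outputs is realised by node-disjoint paths. The paths can be found in polynomial time.*

Korhonen & Lokshtanov [16] combined concurrent flows with the Lovász Local Lemma to find induced minors. Lemma 1 is their argument, adapted so that connections are made in one graph and avoided in another.

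## 3 The Lower Bound

We first define the class of formulations. We then find a certain structure in $G$, and show that it forces many inequalities.

### 3.1 Invariant formulations

**Definition 1** *A "variable" is a 0-1 function of the labelling, given with a set of nodes, its "support", outside which the labels do not affect it. A "list" is a tuple $\xi=(\xi_1,\dots,\xi_N)$ of variables that includes $y_e$, with support $e$, for every $e\in E$. Its "arity" $r$ is the largest size of a support. Its "support graph" $H$ joins two nodes of $V$ whenever they lie in a common support.*

Note that $G\subseteq H$ and $|E(H)|\le Nr^2/2$.

**Definition 2** *A set $Y\subseteq\{0,1\}^N$ is "correct" for a list $\xi$ if:*

- *(C1) $\xi(\chi)\in Y$ for every labelling $\chi$;*
- *(C2) for every point of $Y$, the entries $y_e$ with $e\in E$ are those of some labelling.*

*A "formulation" is a list together with $M\ge2$ linear inequalities whose 0-1 solutions form a correct set.*

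An equation counts as two inequalities. Condition (C2) says nothing about the other entries, so the additional variables need not be consistent with any labelling.

A variable $\xi_i$ is *invariant* under a permutation $\gamma$ of $[k]$ if $\xi_i(\gamma\chi)=\xi_i(\chi)$ for all $\chi$. A list or formulation is *$\Gamma$-invariant* if all its variables are invariant under all $\gamma\in\Gamma$. Pair variables are $S_k$-invariant.

### 3.2 Embedding a pattern

**Definition 3** *Let $G\subseteq H$ be graphs on the same nodes, and let $F$ be a loopless multigraph. An "embedding" of $F$ in $(G,H)$ consists of pairwise disjoint non-empty node sets, each connected in $G$: a "junction" $J_a$ for each node $a$ of $F$, and a "route" $R_e$ for each edge $e$ of $F$. If $a$ is an end of $e$, an edge of $G$ must join $R_e$ to $J_a$. No other two of the sets may be joined by an edge of $H$.*

When $H$ is a support graph, each support is a clique of $H$. It therefore meets at most one route and at most one junction. If it meets one of each, they are incident.

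**Lemma 1** *There is a constant $c_0>0$ for which the following holds. Let $G\subseteq H$ be graphs on the same set of at most $n$ nodes, and let $G$ have treewidth $w\ge1$. Let $F$ be a loopless multigraph with no isolated nodes, $L$ edges and maximum degree at most $d$, where $d\ge2$. If*

$$d\,L\,|E(H)|\log^2n\le c_0w^2,$$

*then $F$ has an embedding in $(G,H)$.*

**Proof.** Delete the nodes that are isolated in $G$, so that at most $2|E(H)|$ nodes remain, and apply Fact 1. Put $\kappa=C_0\log n/w$. Say that two node sets *touch* if they intersect or are joined by an edge of $H$. Summing over the nodes, and over the edges of $H$ in both directions, we see that two independent random paths touch with probability at most $4|E(H)|\kappa^2$.

Form $F'$ by replacing each edge of $F$ with a path of three edges. Map the nodes of $F'$ to independent uniform nodes of $W$. For each edge of $F'$, independently draw a path between the images of its ends.

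For every two edges of $F'$ with no common end, consider the event that their paths touch. These two paths are independent, so the bound above applies. At most $4d$ edges of $F'$ share an end with one of the two. The event is therefore mutually independent of all but at most $12dL$ of the events, itself included. If $c_0$ is small enough, then $12dL\cdot4|E(H)|\kappa^2\le1/3$. By the Local Lemma [1], there is an outcome in which none of the events occurs.

Let $J_a$ be the union of the paths of the edges of $F'$ at $a$. It is connected, and different junctions do not touch. Now let $e$ be an edge of $F$ with ends $a$ and $b$. The path of its middle edge runs from $J_a$ to $J_b$. It touches no other junction and no other middle path. Take a shortest subpath from $J_a$ to $J_b$, and let $R_e$ be its interior. This is non-empty because $J_a$ and $J_b$ do not touch. $\square$

### 3.3 From an embedding to many inequalities

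For $t\ge2$, the *necklace* $F_t$ has nodes $0,\dots,t$. For $i=1,\dots,t$, two parallel edges join $i-1$ to $i$; they form *bead* $i$. One further edge joins $t$ to $0$.

Suppose that $F_t$ is embedded in $(G,H)$, where $H$ is the support graph of $\xi$. Call the routes of bead $i$ $R_{i1}$ and $R_{i2}$, and call the remaining route $R_0$. Let $\gamma$ be a permutation that fixes label 1, and let $\chi_0$ be any labelling.

For $z\in\{0,1\}^{t\times2}$, let $\chi^z$ agree with $\chi_0$ on the junctions, on $R_0$, and on each $R_{ij}$ with $z_{ij}=1$. All other nodes receive label 1. Let $\tilde\chi^z$ arise from $\chi^z$ by applying $\gamma$ to the labels on $R_0$. Define a point $\xi^z\in\{0,1\}^N$ by

$$\xi^z_h=\begin{cases}\xi_h(\tilde\chi^z)&\text{if the support of $\xi_h$ meets both $R_0$ and $J_0$,}\\ \xi_h(\chi^z)&\text{otherwise.}\end{cases}$$

Informally, the labels are twisted by $\gamma$ where the necklace closes. We call $z$ a *transversal* if $z_{i1}+z_{i2}=1$ for all $i$.

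**Lemma 2** *Suppose that every variable whose support meets a route or junction is invariant under $\gamma$. If a system of linear inequalities is satisfied by $\xi(\chi)$ for every labelling $\chi$, but by no $\xi^z$ with $z$ a transversal, then it has at least $2^{t-1}$ inequalities.*

**Proof.** A support meets at most one route, so each entry of $\xi^z$ depends on at most one entry of $z$. Hence $\xi^z$ is an affine function of $z$.

We claim that $\xi^z$ comes from a labelling whenever $z_{i1}=z_{i2}=0$ for some $i$. Let $T$ be the union of $J_i,\dots,J_t$, the routes of beads $i+1,\dots,t$, and $R_0$. Obtain $\chi'$ from $\chi^z$ by applying $\gamma$ on $T$. Consider a variable with support $S$.

- If $S$ meets both $R_0$ and $J_0$, it meets no other set of the embedding. Then $\chi'=\tilde\chi^z$ on $S$.
- If $S$ misses $T$, then $\chi'=\chi^z$ on $S$.
- In the remaining case, each node of $S\setminus T$ lies in a route of bead $i$ or outside the embedding, and so has label 1. Then $\chi'=\gamma\chi^z$ on $S$, and the variable is invariant under $\gamma$.

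In each case the variable takes the value prescribed by $\xi^z$. Thus $\xi^z=\xi(\chi')$, as claimed.

Now take the $2^{t-1}$ transversals for which $\sum_iz_{i2}$ is even. Any two of them, $z$ and $z'$, differ in at least two beads, say $i$ and $j$. Obtain $\bar z$ from $z$ by setting bead $i$ to $(0,0)$ and bead $j$ to $(1,1)$. Obtain $\bar z'$ from $z'$ by making the opposite settings. Then $z+z'=\bar z+\bar z'$, and so

$$\xi^z+\xi^{z'}=\xi^{\bar z}+\xi^{\bar z'}.$$

By the claim, both points on the right satisfy the system. No inequality can therefore be violated by both points on the left. $\square$

We can now prove the main lower bound. It allows some variables not to be invariant.

**Theorem 1** *There is an absolute constant $c>0$ for which the following holds. Let $\gamma$ be a permutation of $[k]$ that fixes some label but not every label. Take any formulation for $G$, and let $X\subsetneq V$ contain the support of each variable that is not invariant under $\gamma$. Then*

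$$Nr^2\log M\ \ge\ c\,\frac{\mathrm{tw}(G-X)^2}{\log^2n}.$$

**Proof.** Rename the labels so that $\gamma(1)=1$ and $\gamma(2)\ne2$. Put $t=\lfloor\log M\rfloor+2$, so that $2^{t-1}>M$. Suppose that $F_t$ has an embedding in $(G-X,H-X)$. This is also an embedding in $(G,H)$.

Let $\chi_0$ give every node label 2, and let $z$ be a transversal. In $\xi^z$, edges with $y_e=1$ connect all the junctions, the chosen route of each bead, and $R_0$. However, an edge between $R_0$ and $J_0$ has $y_e=0$. By (C2), the point $\xi^z$ is infeasible. Lemma 2 then gives $M\ge2^{t-1}$, a contradiction.

So there is no such embedding. The necklace has maximum degree four and $2t+1\le7\log M$ edges. If $\mathrm{tw}(G-X)\ge1$, Lemma 1 yields

$$28\,|E(H)|\log M\log^2n>c_0\,\mathrm{tw}(G-X)^2,$$

and the result follows. If the treewidth is zero, there is nothing to prove. $\square$

## 4 Implications for Formulation Size

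In this section we classify the groups that can be removed cheaply, show that Theorem 1 is nearly tight, and treat non-negative weights.

### 4.1 Which symmetries can be removed

A group $\Gamma\le S_k$ *acts freely* if only its identity fixes a label.

**Theorem 2** *Let $\Gamma\le S_k$.*

*(a) If $\Gamma$ acts freely, every graph has a $\Gamma$-invariant formulation of arity at most two with $nk+m$ variables and $2n+3mk$ inequalities.*

*(b) Otherwise, every $\Gamma$-invariant formulation for a cubic expander satisfies $Nr^2\log M=\Omega(n^2/\log^2n)$.*

**Proof.** Part (b) is Theorem 1 with $X=\emptyset$. Part (a) is the familiar device of normalising the label of one node. Fix a node $v_0$, and choose one label from each orbit of $\Gamma$. For each $\chi$, exactly one element of $\Gamma$ sends $\chi(v_0)$ to a chosen label. Apply it to $\chi$ to obtain $\hat\chi$. The functions $\chi\mapsto x_{vc}(\hat\chi)$ are $\Gamma$-invariant and have support $\{v_0,v\}$. Use them in place of the $x_{vc}$ in (1)–(3). $\square$

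The group $S_k$ acts freely only for $k\le2$, which accounts for the special position of max-cut. For $k\ge3$, Theorem 1 has the following consequences on cubic expanders.

- A formulation with $O(n)$ pair variables and no others needs $2^{\Omega(n/\log^2n)}$ inequalities. This covers the $m$-variable formulations sought by Chopra and Rao.
- A formulation with polynomially many inequalities and at most $k-2$ dummy nodes needs $\Omega(n^2/\log^3n)$ variables. Indeed, its variables are invariant under the exchange of labels $k-1$ and $k$.
- The same bound holds if the $x_{vc}$ are available for all labels, but only on at most $\alpha n/2$ nodes. Deleting those nodes leaves treewidth at least $\alpha n/2$.

### 4.2 A matching construction

We will use a family of $S_k$-invariant variables of intermediate arity. Divide $V$ into *blocks* of at most $\beta$ nodes, and order each block. Given $\chi$, let $\lambda_{Bi}$ be the $i$th distinct label that appears in block $B$. If fewer than $i$ labels appear, put $\lambda_{Bi}=\lambda_{B1}$. For $i,i'\in[k]$, define:

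- $f_{vi}=1$ if and only if $i$ is the least index with $\lambda_{Bi}=\chi(v)$, where $B$ is the block of $v$;
- $g_{Bi,B'i'}=1$ if and only if $\lambda_{Bi}=\lambda_{B'i'}$.

These variables are $S_k$-invariant, with supports $B$ and $B\cup B'$ respectively. For $v\in B$ and $v'\in B'$, the indicator of $\chi(v)=\chi(v')$ equals

$$\sum_{i,i'\in[k]}f_{vi}\,f_{v'i'}\,g_{Bi,B'i'}.\tag{4}$$

When $\beta=1$, the $f$ variables are constants and the $g$ variables for distinct blocks are pair variables.

**Theorem 3** *Fix $k\ge3$ and $\Delta\ge2$. For every graph of maximum degree at most $\Delta$, every integer $r\ge2$ and every $s\ge\log n$, there is an $S_k$-invariant formulation of arity at most $r$ with*

$$N=O\!\left(n+\frac{n^2}{r^2s}\right)\quad\text{and}\quad\log M=O(s).$$

*For $r=2$, it uses only pair variables.*

**Proof.** See Appendix A. $\square$

Since $N\ge m$ always holds, Theorems 2 and 3 determine the least $N$ on cubic expanders to within a factor $O(\log^2n)$. This is so for every arity, every group that does not act freely, and every bound on $M$ above a fixed polynomial.

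Two cases are worth noting. First, $O(n^2/\log n)$ pair variables suffice for a polynomial-size formulation, which is fewer than any chordal supergraph of an expander provides. Second, a fully invariant polynomial-size formulation with $O(n)$ variables exists once the arity reaches $\sqrt{n/\log n}$. On cubic expanders, it requires arity $\Omega(\sqrt{n/\log^3n})$.

### 4.3 Non-negative weights

When all weights are non-negative, (C2) can be weakened to:

- *(C2′) for every point of $Y$, some labelling gives different labels to the ends of each edge $e\in E$ with $y_e=0$.*

This is what allows (3) to be dropped from the node-and-edge formulation. It does not help to remove symmetry.

**Theorem 4** *Fix $k$ and a group $\Gamma\le S_k$ that does not act freely. There are arbitrarily large graphs of maximum degree $3k$ on which the bound of Theorem 2(b) holds with (C2′) in place of (C2).*

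**Proof.** Choose $\gamma\in\Gamma$ and name the labels as in the proof of Theorem 1. Start from a cubic expander $G_0$. For each of its edges $e=\{u,v\}$, add a clique $Q_e$ of $k-1$ new nodes, all adjacent to $u$ and $v$. Call the result $G$. Any proper $k$-colouring of the edges that meet $Q_e$ gives $u$ and $v$ the same label.

Let $H$ be the support graph of a $\Gamma$-invariant formulation for $G$. For each node $u$ of $G_0$, let $B_u$ consist of $u$ and the cliques of its three edges. Define $H_0\supseteq G_0$ by joining distinct nodes $u$ and $v$ whenever an edge of $H$ joins $B_u$ to $B_v$. Each node of $G$ lies in at most two of these sets, so $|E(H_0)|\le4|E(H)|$. As in Theorem 1, it suffices to show that an embedding of $F_t$ in $(G_0,H_0)$ implies $M\ge2^{t-1}$.

Enlarge each set of the embedding by the cliques of the edges inside it. Also enlarge each route by the cliques of the edges joining it to its junctions, except for the edges between $R_0$ and $J_0$. This gives an embedding in $(G,H)$. Let $\chi_0$ give label 2 to the nodes of $G_0$, and give the other $k-1$ labels to each clique.

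Let $z$ be a transversal. If a clique lies in a junction, in a chosen route or in $R_0$, then all edges that meet it have value zero in $\xi^z$. A labelling as in (C2′) would therefore give one label to all the original nodes of these sets. But an original edge between $R_0$ and $J_0$ also has value zero. So $\xi^z$ is infeasible, and Lemma 2 applies. $\square$

## 5 Separation and Additional Variables

Exponentially many inequalities may be acceptable if they can be separated efficiently. We show that this moves the threshold by one dummy node, and then consider variables of arbitrary kind.

### 5.1 Efficient separation

**Proposition 1** *For $k\ge3$, every graph has a formulation with $k-2$ dummy nodes, $m+n(k-2)$ variables and polynomial-time separation. For $k=3$, it also has one with polynomial-time separation that uses at most $m+n-1$ pair variables and no others.*

**Proof.** Write $s_v=\sum_{c\le k-2}x_{vc}$. Impose 0-1 bounds, the inequalities $s_v\le1$, and (2) and (3) for $c\le k-2$. For each cycle $C\subseteq E$ and each $O\subseteq C$ of odd size, add

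$$\sum_{e\in O}y_e+\sum_{e\in C\setminus O}(1-y_e)+\sum_{v\in V(C)}s_v\ge1.\tag{5}$$

These are valid, since a cycle that uses only two labels has an even number of edges with $y_e=0$.

Consider a 0-1 solution, and give $v$ label $c$ if $x_{vc}=1$. By (2) and (3), every edge with a labelled end then has the right value. By (5), each cycle on the remaining nodes has an even number of edges with $y_e=0$. Those nodes can therefore be labelled consistently with $k-1$ and $k$.

To separate (5), use the shortest-path method of [2], adding $(s_u+s_v)/2$ to the length of each edge $\{u,v\}$.

For $k=3$, we may name the labels so that a fixed node $v_0$ has label 1. Then replace $x_{v1}$ by $y_{v_0v}$ for $v\ne v_0$, and $x_{v_01}$ by 1. $\square$

Now let $k\ge4$, and let $\Gamma^*$ be the group of all permutations of the last three labels. A formulation with at most $k-3$ dummy nodes is $\Gamma^*$-invariant. Let $\sigma(t)$ be the least size of a Boolean circuit that decides 3-colourability for graphs with $t$ nodes and maximum degree at most four.

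**Theorem 5** *For each fixed $k\ge4$, there is a constant $c_k\in(0,1]$ for which the following holds. Take a $\Gamma^*$-invariant list for a graph $G$ with at least one edge, and an integer $t\ge2$ with*

$$Nr^2\,t\log t\,\log^2n\le c_k\,\mathrm{tw}(G)^2.$$

*Then every circuit that recognises a correct set for the list has size at least $\sigma(t)-t^{O(1)}$.*

**Proof.** See Appendix B. $\square$

**Corollary 1** *Fix $k\ge4$ and $\epsilon>0$. Suppose that every cubic graph has a $\Gamma^*$-invariant list with $Nr^2=O(n^{2-\epsilon})$, and a correct set for it that is recognised by a circuit of size $n^{O(1)}$. Then $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.*

**Proof.** Given $t$, apply Theorem 5 to a cubic expander with $t^{O(1/\epsilon)}$ nodes. This gives $\sigma(t)=t^{O(1)}$. Deciding 3-colourability is $\mathcal{NP}$-complete for maximum degree four [9]. $\square$

A polynomial-time separation algorithm provides such circuits. Table 1 summarises the situation.

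| | polynomially many inequalities | polynomial-time separation |
|---|---|---|
| $k=2$ | $0$ | $0$ |
| $k=3$ | $2$ | $0$ |
| fixed $k\ge4$ | $k-1$ | $k-2$ |

Table 1: The least number of dummy nodes that permits $O(m+n)$ variables on all graphs. With fewer, even $O(n^{2-\epsilon})$ variables do not suffice on cubic graphs. The lower bound in the bottom right entry assumes $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$.

### 5.2 Between the two classical formulations

A *mixed formulation* is a system of linear inequalities in the $N$ binary variables of a list, $p$ further binary variables, and any number of continuous variables. The projection of its solutions onto the list must be a correct set. Nothing is assumed about the meaning of the other variables.

We use the following non-uniform version of the exponential time hypothesis [11]:

(H) There is a $\delta>0$ such that $\sigma(t)\ge2^{\delta t}$ for all large $t$.

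**Theorem 6** *Fix $k\ge4$.*

*(a) For every graph and all integers $2\le r\le n$ and $1\le D\le n$, there is a mixed formulation of encoding length $n^{O(1)}$, without continuous variables, whose list is $S_k$-invariant and of arity at most $r$, with*

$$N=O\!\left(m+n+\frac{n^2}{r^2D}\right)\quad\text{and}\quad p=O(D\log n).$$

*(b) Assume (H). Every mixed formulation for a cubic expander that has encoding length $n^{O(1)}$ and a $\Gamma^*$-invariant list satisfies*

$$Nr^2(p+\log n)=\Omega(n^2/\log^3n).$$

**Proof.** (a) Take $b=O(n/r)$ blocks of at most $\lfloor r/2\rfloor$ nodes. Divide them into at most $D$ groups of at most $\lceil b/D\rceil$ blocks. The list consists of the $y_e$, all $f$ variables, and the $g$ variables for pairs of blocks in the same group, equal blocks included. For each group and label $c$, we add $\lceil\log(n+1)\rceil$ binary variables. They are intended to name a node of the group with label $c$, or to encode zero if there is none.

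From any 0-1 point, decode a label for $v$ as follows. Read the $k$ names of its group. Return the first $c$ for which the named node $v'$ lies in the group and (4) equals one. If there is no such $c$, return 1. This reads $O(\log n)$ variables, and at an intended point it returns the true label.

For each edge $e$, there are $n^{O(1)}$ possible runs of the procedure on its two ends. For each run, add a no-good on $y_e$ and the variables read, excluding the value of $y_e$ that contradicts the decoded labels. Intended points satisfy these inequalities. In any 0-1 solution, the $y_e$ agree with the decoded labelling.

(b) Enumerating the further binary variables and solving linear programs gives a circuit of size $2^pn^{O(1)}$ for the correct set. Put

$$t=\left\lfloor\frac{c_k\alpha^2n^2}{Nr^2\log^3n}\right\rfloor,$$

and note that $t\le n$. If $t$ is too small for (H) or Theorem 5 to apply, then $Nr^2=\Omega(n^2/\log^3n)$ already. Otherwise $2^{\delta t}\le2^pn^{O(1)}$, so $t=O(p+\log n)$. $\square$

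For $r=2$, the edge-only formulation sits at the end $N=\Theta(n^2)$, $p=0$ of this curve. The node-and-edge formulation sits at the end $N=m$, $p=nk$. Up to polylogarithmic factors, every intermediate point can be reached and, under (H), none can be improved on cubic expanders.

## 6 Concluding Remarks

On cubic expanders, a formulation in the sense of Definition 2 cannot combine few variables, small arity, few inequalities and invariance under a group that does not act freely. The exchange rate between the first three is now known up to a factor $O(\log^2n)$. In this sense, the dummy nodes of [7] cannot be replaced by a few well-chosen pairs of real nodes.

Our results concern the size of formulations and the cost of testing feasibility. They do not compare linear programming bounds or branch-and-cut running times, and the formulations of Theorem 3 are not meant for computation.

We leave three questions open. The first is the exact number of pair variables needed for a polynomial-size formulation on cubic expanders; it lies between $\Omega(n^2/\log^3n)$ and $O(n^2/\log n)$. The second is whether Theorem 6(b) can be proved without (H) when there are no continuous variables. The third is to classify all groups for which a sparse invariant formulation with efficient separation exists.

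## A Proof of Theorem 3

The idea is to compare labels across randomly chosen pairs of blocks. Large connected regions then identify their common labels through these comparisons, and small regions can be checked one at a time.

**Parameters.** We may assume that $n$ is large, since the edge-only formulation covers bounded $n$. Let $\varepsilon\in(0,1/2)$ be a small constant, fixed below. Choose integers $\beta$ and $q$ that maximise $\beta^2q$ subject to

$$1\le\beta\le r/2,\qquad\lceil\log n\rceil\le q\le\lceil s\rceil,\qquad\beta^2q\le\varepsilon n.$$

Either $\beta=\lfloor r/2\rfloor$ and $q=\lceil s\rceil$, or $\beta^2q>\varepsilon n/4$. It therefore suffices to achieve $N=O(n+n^2/(\beta^2q))$ and $\log M=O(q)$.

Put $\ell=4kq$ and $L=(\Delta+1)\ell$. Call a node set *short* if it is contained in a connected set of $G$ with at most $L$ nodes. Such a connected set is the node set of a walk with fewer than $2L$ steps. Hence there are at most $n\Delta^{2L}2^L\le2^{\theta q}$ short sets, where $\theta$ depends only on $k$ and $\Delta$.

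A *window* is a union of at most $k+1$ short sets. There are $2^{O(q)}$ windows, each with $O(q)$ nodes.

**Blocks.** Order the nodes at random, and cut the order into $b=\lceil n/\beta\rceil$ consecutive blocks of $\beta$ nodes, the last possibly smaller. Expose the positions of a given set of $q$ nodes one by one. Each falls in a block already met with probability at most $q\beta/(n-q)\le2\varepsilon$. So the set meets fewer than $q/2$ blocks with probability at most $2^q(2\varepsilon)^{q/2}$.

For small $\varepsilon$, this is less than $2^{-\theta q}$. We can therefore fix blocks such that every short set of $q$ nodes meets at least $q/2$ of them.

**Links.** Link each pair of distinct blocks independently with probability $\min\{1,\mu/q\}$, where $\mu$ is a large constant. Two nodes are *linked* if their blocks are. With positive probability, the following all hold:

- (P1) Between any two short sets with at least $q$ nodes each, there is a linked pair of nodes.
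- (P2) For each window, $O(q)$ linked pairs of blocks have both blocks meeting it.
- (P3) There are $O(b^2/q)$ linked pairs of blocks in total.

For (P1), it suffices to consider sets of exactly $q$ nodes. Two such sets offer at least $q^2/16$ pairs of distinct blocks. The failure probability is thus at most $2^{2\theta q}e^{-\mu q/16}$, which is below $1/4$ for large $\mu$.

For (P2), the count for one window is binomial with mean $O(q)$. A binomial variable reaches $\tau$ with probability at most $2^{-\tau}$ once $\tau$ is at least six times its mean. Taking $\tau$ to be a large multiple of $q$ makes the total failure probability less than $1/4$.

Markov's inequality gives (P3) with failure probability at most $1/4$.

**The formulation.** The list consists of the $y_e$, all $f$ variables, and the $g$ variables of linked pairs of blocks. By (P3), it has the required length.

The *variables of a window* $U$ are the $y_e$ with $e\subseteq U$, the $f_{vi}$ with $v\in U$, and the $g$ variables of linked pairs of blocks that both meet $U$. By (P2), there are $O(q)$ of them. For each window, add a no-good for every assignment to its variables that arises from no labelling. Then $M=2^{O(q)}$, and (C1) holds.

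If $r=2$, then $\beta=1$. Substituting constants for the $f$ variables and pair variables for the $g$ variables leaves only pair variables.

**Verification of (C2).** Fix a 0-1 solution. Each window has a labelling that *fits* it, meaning that it reproduces the values of the window's variables. By invariance, renaming the labels preserves fitting.

Call a linked pair of nodes a *1-link* or a *0-link* according to the value of (4). This value is 0 or 1 because the pair is a window. In a labelling that fits a window, the 1-links inside the window join equal labels and the 0-links join different ones.

An *anchor* is a short set of at least $q$ nodes that is connected by the 1-links inside it. Take a largest family $A_1,\dots,A_j$ of anchors in which every two are joined by a 0-link; it may be empty. In a labelling that fits a window containing several of them, each has a single label, and these labels differ. Since a union of $k+1$ anchors is a window, we have $j\le k$.

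For each short set $W$, choose a labelling $\chi_W$ that fits $W\cup A_1\cup\dots\cup A_j$ and gives $A_i$ label $i$ for all $i$. Let $V_i$ consist of $A_i$ and the nodes that have a 1-link to $A_i$. Then $\chi_W$ gives label $i$ to all of $V_i\cap W$. In particular, the sets $V_i$ are disjoint. Put $Z=V\setminus(V_1\cup\dots\cup V_j)$.

We claim that every component of $G[Z]$ has fewer than $\ell$ nodes. Otherwise, take a connected set $W\subseteq Z$ with $\ell$ nodes. By (P1), for each $i$, fewer than $q$ nodes of $W$ have no link to $A_i$. So at least $\ell-kq=3kq$ nodes of $W$ have a link to every $A_i$. These are 0-links, because $W\subseteq Z$.

Among those nodes, choose a set $W'$ of $3q$ that share a label under $\chi_W$. All links inside $W'$ are 1-links. If every component of the link graph on $W'$ had fewer than $q$ nodes, we could divide the components into two collections with at least $q$ nodes each, contradicting (P1). So some component is an anchor. It has a 0-link to every $A_i$, which contradicts the choice of the family. This proves the claim.

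Now give each $V_i$ label $i$. For each component $W$ of $G[Z]$, let $W^+$ consist of $W$ and its neighbours in $G$. This set is short, and we label $W$ according to $\chi_{W^+}$. The resulting labelling agrees with $\chi_{W^+}$ on all of $W^+$, so it gives the right value to every edge with an end in $W$. Any other edge $e$ is a short set with both ends outside $Z$, and there the labelling agrees with $\chi_e$. Thus (C2) holds. $\square$

## B Proof of Theorem 5

We embed one fixed pattern that can represent every graph $Q$ on node set $[t]$ with maximum degree at most four. The use of a Beneš network for this purpose follows Curticapean *et al.* [6]. Write $T=\{k-2,k-1,k\}$. Since $k\ge4$, the group $\Gamma^*$ fixes label 1.

**The pattern.** Take the network of Fact 3 with $4t\le\nu<8t$. For each $v\in[t]$, add a node $a_v$, joined to four inputs and four outputs of its own. Also add *hubs* $h_{v1},\dots,h_{v,k-3}$, forming a clique with $a_v$. Join $h_{vc}$ to $h_{v+1,c}$ for all $v<t$ and all $c$.

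The resulting graph $F$ has bounded degree and $O(t\log t)$ edges. If $c_k$ is small enough, Lemma 1 gives an embedding of $F$ in $(G,H)$. We fix it, and designate one end of each edge of $F$ as its first end.

**States.** Given $Q$, use Fact 3 to find internally disjoint paths in $F$, one from $a_v$ to $a_{v'}$ through the network for each edge $\{v,v'\}$ of $Q$. Give each edge of $F$ a *state* as follows:

- The edges of the cliques, and the last edge of each path, are *unequal*.
- The edges $\{h_{vc},h_{v+1,c}\}$, and the other edges of the paths, are *equal*.
- All remaining edges are *off*.

The states can be computed from $Q$ by a circuit of size $t^{O(1)}$.

A map $\psi:V(F)\to[k]$ *respects* an edge if the edge is off, or if the labels of its ends are equal or unequal as prescribed. Call $\psi$ *typed* if $\psi(h_{vc})=c$ for all hubs and all other values lie in $T$.

If $Q$ is 3-colourable, some typed map respects all edges. Conversely, suppose that some map, typed or not, respects all edges. Then the hubs of every $v$ use the same $k-3$ labels, and the nodes $a_v$ give a proper colouring of $Q$ with the other three.

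**The point.** For a typed map $\psi$, define a labelling $\chi^\psi$ of $G$. The junction $J_a$ receives $\psi(a)$. The route of an edge that is not off receives the label of its first end. Every other node receives label 1.

We now define $\xi^Q\in\{0,1\}^N$. If the support of $\xi_h$ meets a route $R_e$, choose a typed map $\psi$ that respects $e$. If it meets no route, choose any typed map. Set $\xi^Q_h=\xi_h(\chi^\psi)$.

The support meets at most one route and one junction, and these are incident if both are met. Moreover, $\Gamma^*$ is transitive on $T$ and on the ordered pairs of distinct labels in $T$. So any two admissible choices of $\psi$ give labellings that agree on the support up to an element of $\Gamma^*$. By invariance, $\xi^Q_h$ is well defined. It depends on $Q$ only through the state of at most one edge of $F$, so the entries of $\xi^Q$ are also computed by a circuit of size $t^{O(1)}$.

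**Correctness.** Let $Y$ be a correct set. If $Q$ is 3-colourable, one typed map $\psi$ respects all edges. Then $\xi^Q=\xi(\chi^\psi)$, which lies in $Y$ by (C1).

Conversely, suppose that $\xi^Q\in Y$, and let $\chi$ be a labelling provided by (C2). Every edge of $G$ inside a junction or route has value one in $\xi^Q$, so $\chi$ is constant on each of these sets. Let $e$ be an edge of $F$ that is not off. An edge of $G$ from $R_e$ to its first junction has value one. An edge from $R_e$ to its other junction has value one exactly when the state of $e$ is equal. The labels that $\chi$ gives to the junctions therefore respect all edges of $F$, and $Q$ is 3-colourable.

A circuit for $Y$, with $t^{O(1)}$ extra gates, thus decides whether $Q$ is 3-colourable. $\square$
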